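# Present Bias and the Timing of Choices under Many Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-hyperbolic discounter draws the payoff from completing a task independently in each period from a fixed distribution. Heidhues and Strack showed that, under a single penalty for missing the deadline, her completion probabilities reveal nothing about her time preferences if she is sophisticated or fully naive. We let the analyst run any finite experiment that varies the deadline and the penalty. The payoff distribution is the same in all treatments, continuous, and has full support. The analyst knows how the penalties are ranked, whether the mildest is zero, and the utility of at most one non-zero penalty. We show that such data are consistent with *every* discount factor, present bias and degree of naivete if and only if they satisfy two monotonicity conditions and the completion profiles never cross, even after shifts in time. All data generated by a time-consistent or fully naive agent have these properties. Crossing profiles reveal that the agent is aware of a present bias. If all moments of the payoff distribution are finite, such awareness produces a crossing at some pair of penalties. Under the same moment condition, observing a time-consistent or fully naive agent under *all* penalties, up to any finite horizon of at least two periods, reveals that she believes herself time-consistent and nothing else about her parameters.

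## 1 Introduction

People who finish a task at the last minute may be present biased, or they may have been waiting for a convenient day. Heidhues and Strack (2019, 2021), henceforth HS, show that completion times cannot separate these explanations. Their agent has $\beta,\delta$-preferences and believes that her future selves have present bias $\hat\beta$. She faces one deadline and one penalty, and her payoffs are independent draws from an unknown stationary distribution. If she is sophisticated ($\hat\beta=\beta$) or fully naive ($\hat\beta=1$), any increasing profile of completion probabilities can be matched, whatever the value of $\beta$.

An experimenter's natural response is to vary the penalty. A change in the fine for late filing does not change the hassle of filing. One distribution must then explain many profiles at once, and the construction of HS, which fits a distribution to a single profile, no longer applies. This paper determines when the additional profiles help.

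Section 2 describes the experiment. It has finitely many treatments and a common payoff distribution that is continuous and has full support. The analyst knows the ranking of the penalties and whether the mildest is zero. She does not know their utilities, except possibly for one. This is her situation when penalties are grade reductions or reprimands, or fines that enter an unknown increasing utility function. Section 3 gives an example, and Section 4 records the recursive structure of the model.

Section 5 contains the main result. Say that profiles *cross* if the ranking of two observed completion probabilities changes when both are replaced by the probabilities observed one period earlier. Theorem 1 considers data that satisfy two monotonicity conditions implied by the model. It shows that all triples $(\delta,\beta,\hat\beta)$ rationalize these data if and only if the profiles do not cross, and that crossing rules out $\hat\beta=1$. The non-identification theorem of HS thus extends from one penalty to any finite number, covers every degree of naivete, and becomes an equivalence. The rationalizing distribution can be chosen to be a finite mixture of normals.

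Section 6 asks what larger experiments can achieve. An agent with $\hat\beta<1$ displays a crossing at some pair of penalties whenever her costs have a finite moment of order $1/(1-\hat\beta)$, and this order is sharp (Theorem 2). Suppose then that all moments are finite and that the analyst observes every penalty, up to a finite horizon. She learns whether $\hat\beta=1$. If it is, she learns nothing about $\beta$ or $\delta$ (Theorem 3). Section 7 discusses the limits of these results.

The model and its recursion are those of HS. So is the idea of building a distribution from conjectured continuation values and then finding a fixed point. Heffetz, O'Donoghue and Schneider (2023) study the identification problem for a single task with successive deadlines and incremental penalties, whereas we compare separate tasks. Martinez, Meier and Sprenger (2023) estimate present bias from tax filing under parametric assumptions. Abbring, Daljord and Iskhakov (2025) obtain identification from exclusion restrictions when the distribution of shocks is known. The force behind crossing is the sophistication effect of O'Donoghue and Rabin (1999), which also drives the example in HS of a sophisticate who likes a tax. Freeman (2021) uses a related comparison, the response to an added opportunity to act, to reveal sophistication.

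## 2 Setup

An agent can complete a task once, in one of the periods $1,\dots,T$. In each period she sees the immediate payoff $y$ from doing so, drawn independently from $F$. Waiting yields zero. If she never completes the task, she receives the penalty utility $u\in(-\infty,0]$ in period $T+1$. She weights utility $s\ge1$ periods ahead by $\beta\delta^s$ and believes that her future selves use $\hat\beta\delta^s$. Any $\theta=(\delta,\beta,\hat\beta)\in(0,1]^3$ is allowed, and behavior is perception-perfect (O'Donoghue and Rabin 1999, 2001).

We call $F$ *regular* if it is continuous, is strictly increasing on $\mathbb R$, and has a finite mean.

It is convenient to count time backward and to record the probability of waiting. Let $q_n$ be the probability that the agent does not complete the task in period $T-n$, given that she has not done so before. By stationarity, $q_n$ does not depend on $T$. Varying the deadline therefore only changes how many of the $q_n$ are observed.

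An experiment uses $K\geq1$ penalties, ordered from harshest to mildest. If $T_k\ge2$ is the longest deadline used with penalty $k$, the data are
$$q^k_n\in(0,1),\qquad 1\le k\le K,\quad 0\le n<T_k .$$
The analyst knows whether the mildest penalty is zero, that is, whether the task is optional in treatment $K$. We say that $\theta$ *rationalizes* the data if they are generated by $\theta$, one regular $F$, and utilities $u_1<\dots<u_K\le 0$ with $u_K=0$ exactly when treatment $K$ is optional.

The data are *monotone* if $q^1_0<\dots<q^K_0$ and each $q^k_n$ is strictly increasing in $n$. They are *non-crossing* if
$$q^k_n<q^{k'}_{n'}\iff q^k_{n+1}<q^{k'}_{n'+1}\tag{1}$$
whenever all four probabilities are observed. Otherwise they *cross*. For $K=1$, monotone data are automatically non-crossing.

## 3 An Example on the Influence of the Penalty

**Example 1.** Let $T=2$, $\delta=1$ and $\beta=\hat\beta=1/2$. Completing the task costs 6 or 10, with equal probability.

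With a penalty of 19, the last self acts only when the cost is 6. Waiting in the first period then leads to an expected cost of 12.5, which the first self values at 6.25. She too acts when the cost is 6, and the completion probabilities are $(1/2,1/2)$.

With a penalty of 21, the last self always acts. The expected cost of waiting falls to 8, which the first self values at 4. She never acts, and the completion probabilities are $(0,1)$.

The harsher penalty raises completion at the deadline and lowers it one period earlier. All comparisons are strict, so this reversal survives a slight smoothing of $F$. It occurs because the first self knows that the penalty disciplines her successor. Our main result says that, without a crossing of profiles, finitely many penalties teach the analyst nothing.

## 4 Preliminary Analysis: Recursive Structure

By Lemma 1 of HS,[^1] the self in period $T-n$ waits if and only if $y\le\beta w_n$, and earlier selves expect her to use the cutoff $\hat\beta w_n$. Here
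$$w_0=\delta u,\qquad w_{n+1}=G(w_n),\qquad G(w)=\delta\Big[\int_{\hat\beta w}^\infty y\,dF(y)+wF(\hat\beta w)\Big].$$
Thus $q_n=F(\beta w_n)$. Tie-breaking is irrelevant for continuous $F$. Integration by parts gives
$$G(w)=A+\delta\,\Gamma(w),\qquad A=\delta\int_0^\infty(1-F(y))\,dy,\qquad \Gamma(w)=(1-\hat\beta)\,wF(\hat\beta w)+\int_0^{\hat\beta w}F(y)\,dy .\tag{2}$$

[^1]: Numbered results of HS refer to the 2019 version. Their continuation value $v_t$ equals our $\beta w_{T-t}$.

**Lemma 1.**

i) *For $w\ne0$, $\Gamma(w)/w$ is a weighted average of the values of $F$ between $0$ and $\hat\beta w$.*

ii) *If $0\le w<w'$, then $\Gamma(w)\le\int_0^wF$ and $\Gamma(w')-\Gamma(w)\ge F(0)(w'-w)$.*

iii) *If $F$ is regular, then $w_0<w_1<w_2<\cdots$. If also $\hat\beta=1$, then $G$ is strictly increasing.*

*Proof.* We have $\Gamma(w)/w=(1-\hat\beta)F(\hat\beta w)+\hat\beta\int_0^1F(s\hat\beta w)\,ds$, which gives i). Part ii) follows from (2) because $F$ is non-decreasing.

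For iii), note that $A>0$. By i),
$$w+A\le G(w)\le A=G(0)\qquad\text{for }w\le0,\tag{3}$$
and by ii), $G$ is strictly increasing on $[0,\infty)$. If $w_n\le0$, then $w_{n+1}>w_n$ by (3). If $w_n>0$, then $n\geq1$ and, by induction, $w_{n-1}<w_n$. Hence
$$w_{n+1}=G(w_n)>G(\max\{w_{n-1},0\})\ge G(w_{n-1})=w_n .$$
Finally, $\Gamma(w)=\int_0^wF$ when $\hat\beta=1$. ∎

The first statement in iii) is a strict version of Theorem 1 of HS. It implies that only monotone data can be rationalized. Parts i) and ii) use only that $F$ is non-negative and non-decreasing on the relevant interval, so we may apply them to distributions that are only partly constructed.

## 5 Time Preferences are Unidentifiable Unless Profiles Cross

### 5.1 The Main Result

**Theorem 1 (Non-identifiability with many penalties).** *For monotone data from any finite number of penalties, the following are equivalent.*

a) *The data are non-crossing.*

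b) *Some $\theta$ with $\hat\beta=1$ rationalizes the data.*

c) *Every $\theta\in(0,1]^3$ rationalizes the data.*

*In c), $F$ can be taken to be a finite mixture of normal distributions, and the utility of any one non-zero penalty can be given any prescribed negative value.*

Suppose the data come from a time-consistent agent, or from a naive agent with severe present bias. Then b) holds, and so the analyst can exclude no parameter value. This remains true if she knows $\delta$, or any two of the three parameters.

### 5.2 The Construction

The proof has two parts. First, non-crossing data can be arranged on a single increasing sequence $(q_i)$, which we call a *ladder*. Moving one period away from the deadline always means moving up the same number $L$ of rungs. Second, every ladder can be realized by every $\theta$.

**Proposition 1.** *Let $L,m\ge1$ and $M>L$ be integers, let $N=mL$, and let $0<q_{-N}<\dots<q_M<1$. For every $\theta$ there are a regular $F$ and numbers $w_{-N}<\dots<w_M$ with $w_0=0$ such that*
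$$F(\beta w_i)=q_i\quad(-N\le i\le M),\qquad G(w_i)=w_{i+L}\quad(-N\le i\le M-L).\tag{4}$$

A single profile corresponds to $L=1$. For $L>1$, the map $G$ must preserve the order of $L$ interlaced sequences. But when $\hat\beta<1$ it is decreasing wherever $F$ rises steeply at a negative perceived cutoff, as in Example 1.

If $\hat\beta\le\beta$, negative perceived cutoffs are no farther from zero than the actual ones, and we can place the rungs one at a time. The hard case is partial naivete, $\beta<\hat\beta<1$. There we place the negative values $w_i$ in clusters of $L$ points and make each cluster much narrower than those farther from zero. The perceived cutoffs of a cluster are then so close together that they enclose at most one actual cutoff. This leaves room to shape $F$ near them so that $G$ maps the cluster, in the right order, onto the next one. A fixed point argument locates the clusters.

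### 5.3 The Role of the Assumptions

**Remark 1 (Ties).** HS allow a weakly increasing profile and do not require full support. For $K=1$ our proof covers such profiles too, for every $\theta$ and every $u\le0$, with $F$ continuous but possibly not strictly increasing. The Appendix gives the details. For the finite non-positive penalties of the model, the result therefore contains Theorems 2 and 3 of HS.

**Remark 2 (Two known utilities).** One penalty utility can be prescribed, but in general two cannot. Suppose $u_1<u_2<0$ are known and $q^1_1\le q^2_0$. Since $G(w)>\delta w$ for $w<0$, we get $\delta^2u_1<G(\delta u_1)\le\delta u_2$. Hence $\delta>u_2/u_1$. A time-consistent agent with $\delta=1$ generates such data when $F$ has a negative mean, $u_1$ is very negative, and $u_2=G(u_1)$.

## 6 Identification with Richer Data

By Theorem 1, crossing proves that $\hat\beta<1$. The next result gives a converse. Write $q_n(u)$ for the probability of waiting under the penalty utility $u$.

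**Theorem 2 (Awareness produces crossing).** *Let $\hat\beta<1$, and let $F$ be regular with*
$$\int_{-\infty}^0|y|^{1/(1-\hat\beta)}\,dF(y)<\infty .$$
*Then for every $\bar u<0$ there are $u_1<u_2<\bar u$ with $q_0(u_1)<q_0(u_2)$ and $q_1(u_1)>q_1(u_2)$.*

*The exponent is sharp. For each $\hat\beta<1$, there is a regular $F$ with finite absolute moments of all orders below $1/(1-\hat\beta)$ for which no experiment produces crossing.*

The required penalties depend on $F$ and $\theta$. Theorem 1 shows that no finite list of penalties works for all agents.

Some crossings also bound the size of the perceived bias, with no knowledge of $\delta$.

**Proposition 2.** *Suppose $K\ge3$, treatment $K$ is optional, and $q^1_1\ge q^K_0\ge q^2_n$ for some $n\ge2$. Then every rationalizing $\theta$ has $\hat\beta<1/n$. For each $\hat\beta<1/n$ and each $\beta$, such data arise from some regular $F$ with $\delta=1$.*

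Now consider ideal data. Fix a horizon $T\ge2$. The agent has parameters $\theta^\circ$ and a regular distribution $F^\circ$, and the analyst observes $q_0(u),\dots,q_{T-1}(u)$ for every $u\le0$. She still does not know the utility scale, but she knows that all moments of the distribution are finite. Her *identified set* consists of those $\theta$ for which there are

- a regular $F$ with all moments finite, and
- an increasing bijection $\varphi$ of $(-\infty,0]$,

such that $(\theta,F,\varphi(u))$ generates the probabilities observed at $u$, for every $u\le0$.

**Theorem 3 (All penalties).** *Suppose all moments of $F^\circ$ are finite. If $\hat\beta^\circ=1$, the identified set is exactly $\{(\delta,\beta,1):\delta,\beta\in(0,1]\}$. If $\hat\beta^\circ<1$, it is contained in $\{\theta:\hat\beta<1\}$.*

The naive case of the theorem of HS therefore survives a continuum of penalties. The full conclusion of Theorem 1 does not, once all moments are required to be finite.

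## 7 Discussion

When the utilities of penalties are unknown, varying them can expose an agent who anticipates her own present bias. It cannot expose one who does not. To separate naive present bias from time consistency, the analyst needs other information, such as the cardinal continuation values studied by HS.

Our characterization settles exactly when a finite experiment identifies nothing. We have not computed the identified set for crossing data. It lies in $\{\hat\beta<1\}$, and Proposition 2 shows that it can be much smaller. For $K\ge2$ we have also not treated distributions with gaps in their support, which can produce ties that violate (1). Throughout, the penalties are finite and the data describe one agent or a homogeneous group.

## Appendix

Write $a=1-\hat\beta$. For $z,x\ge0$, let $S(z)=F(-z)$ and
$$J(x)=-\Gamma(-x)=a\,xS(\hat\beta x)+\int_0^{\hat\beta x}S(z)\,dz .\tag{5}$$
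The functional $J$ is linear in $S$, and $J(x)/x$ is a weighted average of the values of $S$ on $[0,\hat\beta x]$. Where $S$ is differentiable,
$$J'(x)=S(z)+a\,zS'(z)\qquad\text{at }z=\hat\beta x.\tag{6}$$

We prove Proposition 1 with $A=1$. Lemma 2 constructs $F$ below zero, Lemma 3 constructs it above zero, and Lemma 4 adds the upper tail.

**Lemma 2.** *Let $N=mL$ and $1>s_0>\dots>s_N>0$. There are numbers*
$$-1<x_{1-L}<\dots<x_0=0<\dots<x_N$$
*and a continuous, strictly decreasing, integrable $S:[0,\infty)\to(0,1)$ such that*
$$S(\beta x_j)=s_j\quad(0\le j\le N),\qquad\delta J(x_j)=1+x_{j-L}\quad(1\le j\le N).\tag{7}$$

**Proof of Lemma 2.** It suffices to construct $S$ on an interval that contains $[0,\max\{\beta,\hat\beta\}x_N]$, and then to attach an exponential tail. Put $\underline s=s_N/2$. In Cases A and B we set $x_j=j/L$ for $-L\le j\le0$, so that the second equation in (7) also holds for $j=0$.

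*Case A: $\hat\beta\le\beta$.* Suppose that $x_0,\dots,x_{j-1}$ and the restriction of $S$ to $[0,\beta x_{j-1}]$ have been chosen and satisfy (7) up to index $j-1$. For $\xi>x_{j-1}$, extend $S$ linearly to the point $(\beta\xi,s_j)$. Since $\hat\beta\xi\le\beta\xi$, this determines $J(\xi)$. Call the value $h(\xi)$.

The function $h$ is continuous. By (5) and the monotonicity of $S$,
$$s_j\,\xi\le h(\xi)\le J(x_{j-1})+(\xi-x_{j-1}).$$
Moreover, $\delta J(x_{j-1})=1+x_{j-1-L}<1+x_{j-L}$. Hence $\delta h(\xi)$ lies below $1+x_{j-L}$ for $\xi$ near $x_{j-1}$, and above it for large $\xi$. Let $x_j$ solve $\delta h(x_j)=1+x_{j-L}$. Later extensions of $S$ do not change $J(x_j)$.

*Case B: $\hat\beta=1$.* Set $b_j=x_j$ for $j\le0$ and $b_j=(1+b_{j-L})/(\delta\underline s)$ for $1\le j\le N$. Let $Z=1+\max_jb_j$ and
$$D=\{(x_1,\dots,x_N):\ x_j-x_{j-1}\ge1/L\text{ and }x_j\le b_j\text{ for }1\le j\le N\}.$$
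This set is compact and convex, and it contains the point $x_j=j/L$.

For $x\in D$, let $S_x$ interpolate linearly the points $(\beta x_j,s_j)$, $0\le j\le N$, and $(Z,\underline s)$. Let it be constant beyond $Z$. Define $x'_j$ for $0\le j\le N$ by
$$\delta\int_0^{x'_j}S_x(z)\,dz=1+x_{j-L}.$$
Then $x_0'=0$. Since $\underline s\le S_x\le1$, we have $x'_j\le b_j$ and $x'_j-x'_{j-1}\ge x_{j-L}-x_{j-1-L}\ge1/L$. So $x\mapsto x'$ is a continuous map of $D$ into itself. By Brouwer's theorem it has a fixed point $x$. This point and the restriction of $S_x$ to $[0,Z]$ satisfy (7).

*Case C: $\beta<\hat\beta<1$.*

*Step 1: Clusters.* For $\kappa\in[\underline s,1]^m$, define
$$c_0=0,\qquad c_n=\frac{1+c_{n-1}}{\delta\kappa_n}\quad(1\le n\le m).$$
Then $c_n\ge c_{n-1}+1$. Let $Z=1+\max_\kappa c_m$.

Fix a small $\varepsilon>0$. The finitely many smallness conditions used below depend only on $\theta$, $L$, $m$ and $(s_j)$, and not on $\kappa$. Put $\varepsilon_n=\varepsilon^{m+1-n}$, $\sigma=\varepsilon/\delta$, and
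$$x_{nL-l}=c_n-l\varepsilon_n\qquad(0\le n\le m,\ 0\le l<L).$$
For $L\varepsilon\le1/2$, these numbers are strictly increasing and exceed $-1$, and consecutive clusters are at least $1/2$ apart.

Call $z_j=\beta x_j$ (for $0\le j\le N$) and $z_{N+1}=Z$ the *anchors*. Put $s_{N+1}=\underline s$ and $\Delta=\min_{0\le j\le N}(s_j-s_{j+1})$. For $1\le n\le m$, let $I_n=[c_n-L\varepsilon_n,c_n]$.

Given $0<\lambda<\Lambda$, let $\mathcal S(\kappa)$ be the set of functions $S$ on $[0,Z]$ such that

- (S1) $S(z_j)=s_j$ for $0\le j\le N+1$;
- (S2) $\lambda(z'-z)\le S(z)-S(z')\le\Lambda(z'-z)$ for $z<z'$;
- (S3) $J(x)=J(c_n)-\sigma(c_n-x)$ for $x\in I_n$ and $1\le n\le m$.

*Step 2: For small $\varepsilon$, one can choose $\lambda$ and $\Lambda$ so that $\mathcal S(\kappa)\ne\emptyset$ for all $\kappa$.* Let
$$U_n=[\hat\beta c_n-(L+1)\varepsilon_n,\ \hat\beta c_n+\varepsilon_n].$$
This interval has length $(L+2)\varepsilon_n$ and contains the $\varepsilon_n$-neighborhood of $\hat\beta I_n$. For small $\varepsilon$, the following hold.

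- The $U_n$ lie in $[\hat\beta/2,Z-1/2]$ and are at least $\hat\beta/2$ apart.
- Anchors with $j\le nL$ lie at least $(\hat\beta-\beta)/2$ to the left of $U_n$. This is because they are at most $\beta c_n$, and $c_n\ge1$.
- Anchors with $nL<j\le N$ are at least $\beta\varepsilon_{n+1}=\beta\varepsilon_n/\varepsilon\ge(L+3)\varepsilon_n$ apart.

So $U_n$ contains at most one anchor. If it contains one, all other anchors are at distance at least $\varepsilon_n$ from $U_n$.

Now define an interval $V_n$ and a reference point $(\zeta_n,\ell_n)$.

- If $U_n$ contains the anchor $z_j$, let $V_n=U_n$ and $(\zeta_n,\ell_n)=(z_j,s_j)$.
- Otherwise let $V_n=\hat\beta I_n$, $\zeta_n=\hat\beta c_n$ and $\ell_n=s_j-n\Delta/(m+1)$, where $j$ is determined by $z_j<\zeta_n<z_{j+1}$.

In both cases $V_n\supseteq\hat\beta I_n$ and $\ell_n\geq\underline s$, and every anchor outside $V_n$ is at distance at least $\varepsilon_n$ from it. On $V_n$, set
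$$S(z)=\sigma+(\ell_n-\sigma)(\zeta_n/z)^{1/a}.$$
Then $S+azS'=\sigma$, so (S3) follows from (6).

For small $\varepsilon$ we have $\sigma\le\underline s/2$, and $(\zeta_n/z)^{1/a}\in[1/2,2]$ on $V_n$. Hence
$$\frac{\underline s}{4aZ}\le-S'\le\frac{4}{a\hat\beta}\qquad\text{on }V_n .$$
For small $\varepsilon$, it follows that $S$ varies by at most $\Delta/(4(m+1))$ on $V_n$.

Call the $V_n$, and the anchors outside them, *pieces*. Each piece has a reference value, $\ell_n$ or $s_j$, and we set $S(z_j)=s_j$ at the isolated anchors. From one piece to the next, the reference value falls by at least $\Delta/(m+1)$. Join consecutive pieces by line segments. Each segment falls by an amount in $[\Delta/(2(m+1)),1]$ over a distance in $[\beta\varepsilon_1,Z]$. The resulting function satisfies (S1), and it satisfies (S2) with
$$\lambda=\min\Big\{\frac{\underline s}{4aZ},\frac{\Delta}{2(m+1)Z}\Big\},\qquad\Lambda=\max\Big\{\frac4{a\hat\beta},\frac1{\beta\varepsilon_1}\Big\}.$$

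*Step 3: A fixed point.* Define
$$\Psi(\kappa)=\big\{\big(J(c_n)/c_n\big)_{n=1}^m:\ S\in\mathcal S(\kappa)\big\}.$$
This set is non-empty by Step 2. It lies in $[\underline s,1]^m$ because $J(c_n)/c_n$ is an average of values of $S$. It is convex because, for fixed $\kappa$, conditions (S1)–(S3) and the functional $J$ are linear in $S$.

To see that $\Psi$ has a closed graph, let $\kappa^\nu\to\kappa$ and $S^\nu\in\mathcal S(\kappa^\nu)$. By (S2) and the Arzelà–Ascoli theorem, a subsequence of $S^\nu$ converges uniformly. The anchors and the $c_n$ are continuous in $\kappa$. Thus (S1)–(S3) and the values $J(c_n)/c_n$ all pass to the limit.

Kakutani's theorem gives $\kappa$ and $S\in\mathcal S(\kappa)$ with $J(c_n)=\kappa_nc_n$ for all $n$. By (S3), for $1\le n\le m$ and $0\le l<L$,
$$\delta J(x_{nL-l})=\delta\kappa_nc_n-\delta\sigma l\varepsilon_n=1+c_{n-1}-l\varepsilon_{n-1}=1+x_{(n-1)L-l}.$$
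Together with (S1), this is (7). ∎

**Lemma 3.** *Let $M>L$, $0<q_0<\dots<q_M<1$ and $0=w_0<\dots<w_L=1$. There are $w_L<w_{L+1}<\dots<w_M$ and a continuous, strictly increasing $F:[0,w_M]\to(0,1)$ such that $F(\beta w_i)=q_i$ for $0\le i\le M$ and $1+\delta\Gamma(w_i)=w_{i+L}$ for $0\le i\le M-L$.*

**Proof of Lemma 3.** Fix $\bar q\in(q_M,1)$ and let $B=1/(1-\bar q)$. Put $\eta_i=w_i-w_{i-1}$ for $1\le i\le L$, and $\eta_i=\delta q_0\eta_{i-L}$ for $i>L$. Let
$$D=\{(w_{L+1},\dots,w_M):\ w_i-w_{i-1}\ge\eta_i\text{ for }L<i\le M,\ \ w_M\le B\}.$$
This set is compact and convex. It contains the point with increments exactly $\eta_i$, since that point satisfies $w_i=1+\delta q_0w_{i-L}\le B$ by induction.

For $w\in D$, let $F_w$ interpolate linearly the points $(\beta w_i,q_i)$, $0\le i\le M$, and $(B+1,\bar q)$. Using $F_w$, define $w'_i=1+\delta\Gamma(w_{i-L})$ for $L\le i\le M$. Then $w'_L=1$. By Lemma 1 ii), $w'_i-w'_{i-1}\ge\delta q_0\eta_{i-L}=\eta_i$ and $w'_M\le1+\bar qB=B$. So $w\mapsto w'$ maps $D$ continuously into itself, and Brouwer's theorem gives the required point. ∎

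**Lemma 4.** *Let $F:(-\infty,Y]\to(0,1)$ be continuous and strictly increasing, with $\int_{-\infty}^0F<\infty$. Suppose that $Y=A+\delta\Gamma(w)$ for some number $A>0$ and some $w\in[0,Y)$. Then $F$ extends to a regular distribution with an exponential upper tail and $\delta\int_0^\infty(1-F)=A$.*

**Proof of Lemma 4.** By Lemma 1 ii), $\Gamma(w)\le\int_0^wF<\int_0^YF$. Therefore
$$\delta\int_0^Y(1-F)<Y-\delta\Gamma(w)=A.$$
For $y>Y$, set $1-F(y)=(1-F(Y))e^{-(y-Y)/\mu}$, and choose $\mu>0$ to make up the difference. ∎

**Proof of Proposition 1.** Apply Lemma 2 with $s_j=q_{-j}$. Set $F(y)=S(-y)$ for $y\le0$, and $w_i=-x_{-i}$ for $-N\le i<L$. Then $0=w_0<\dots<w_{L-1}<1$. By (7), $F(\beta w_i)=q_i$ for $i\le0$, and $1+\delta\Gamma(w_i)=w_{i+L}$ for $i<0$.

Set $w_L=1$. Lemma 3 extends these equations to the remaining indices and extends $F$ to $(-\infty,w_M]$. Now apply Lemma 4 with $Y=w_M$, $w=w_{M-L}$ and $A=1$. The extension changes none of the preceding equations, and (2) gives $G=1+\delta\Gamma$. ∎

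**Lemma 5.** *If a regular $F$ satisfies (4), then some finite mixture of normal distributions satisfies (4) with the same $w_i$.*

**Proof of Lemma 5.** For fixed $w_i$, the equations (4) take the form $\int h\,dF=b$. The components of the vector $h$ are the functions
$$\mathbf 1_{y\le\beta w_i}\qquad\text{and}\qquad\delta\big(y\mathbf 1_{y>\hat\beta w_i}+w_i\mathbf 1_{y\le\hat\beta w_i}\big).$$
They are affine between finitely many break points. Let $C$ be the convex set of vectors $\int h\,dF'$, where $F'$ ranges over finite normal mixtures.

Suppose $b\notin C$. Convex sets with disjoint relative interiors can be properly separated (Rockafellar 1970, Theorem 11.3). So there is a vector $\pi$ with $\pi\cdot(c-b)\ge0$ for all $c\in C$, and with strict inequality for some $c\in C$. Taking normal distributions with vanishing variance gives $\pi\cdot(h(y)-b)\ge0$ away from the break points.

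This function has integral zero under $F$, which is continuous and has full support. It therefore vanishes away from the break points. But then $\pi\cdot(c-b)=0$ for all $c\in C$, a contradiction. ∎

**Proof of Theorem 1.** Clearly c) implies b). If b) holds, then $w\mapsto F(\beta w)$ and $G$ are both strictly increasing, so (1) holds. Thus b) implies a).

Assume a). By (1), the rule $H(q^k_n)=q^k_{n+1}$ defines a strictly increasing function on a finite subset of $(0,1)$. By monotonicity of the data, $H(q)>q$ on this set. Put $H(0)=0$ and $H(1)=1$, and interpolate linearly. Then $H$ is an increasing bijection of $[0,1]$ with $H(q)>q$ on $(0,1)$. Every orbit $(H^j(q))_{j\in\mathbb Z}$ in $(0,1)$ therefore increases from $0$ to $1$.[^2]

[^2]: Describing an increasing map by means of one interval $[q,H(q))$ is the classical device for solving Abel's functional equation; see Kuczma (1968). We use it again in the proof of Theorem 3.

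Let $q_0=q^K_0$ if treatment $K$ is optional, and $q_0=H(q^K_0)$ otherwise. Each orbit meets $[q_0,H(q_0))$ exactly once. Hence the union of the orbits of $q^1_0,\dots,q^K_0$ can be listed as a strictly increasing sequence $(q_i)_{i\in\mathbb Z}$ with $H(q_i)=q_{i+L}$, where $L\le K$ is the number of distinct orbits. In this notation,
$$q^k_n=q_{i_k+nL}\qquad\text{for some }i_1<\dots<i_K\le0,$$
and $i_K=0$ exactly when treatment $K$ is optional.

Choose $m\geq1$ and $M>L$ so that all observed indices lie in $[-mL,M]$. For any $\theta$, apply Proposition 1 and Lemma 5, and set $u_k=w_{i_k}/\delta$. These utilities have the required order and signs. By (4), treatment $k$ has the continuation values $w_{i_k+nL}$ and the waiting probabilities $q^k_n$. This proves c).

Finally, multiplying all payoffs and penalties by the same positive number leaves behavior unchanged. This gives any one non-zero penalty its prescribed value. ∎

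**Details for Remark 1.** Let $K=1$, and let the observed sequence be weakly increasing. Take $L=m=1$, and use the sequence itself as the ladder. It starts at index $-1$ if $u<0$ and at index $0$ if $u=0$. Pad it where needed by repeating its end values.

The proof of Proposition 1 uses the strictness of the ladder only to make $F$ strictly increasing and in Step 2 of Case C. For $L=1$ each cluster is a single point, so (S3) is not needed. Let $\mathcal S(\kappa)$ consist only of the piecewise linear function through the points $(z_j,s_j)$. Then $\Psi$ is a continuous function, and Step 3 applies. Rescaling matches the given $u$. ∎

**Proof of Theorem 2.** The function $q_0(u)$ is strictly increasing. If the required penalties did not exist, $G$ would be non-decreasing on $(-\infty,\delta\bar u)$. Then $J(x)$ would be non-decreasing for large $x$.

Put $\gamma=\hat\beta/a$ and $R(z)=\int_z^\infty S$. With $z=\hat\beta x$, equation (5) reads
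$$J(x)=\int_0^\infty S+\frac{zS(z)}{\gamma}-R(z).$$
The last two terms vanish as $z\to\infty$, because $F$ has a finite mean. A non-decreasing function does not exceed its limit, so $zS(z)\le\gamma R(z)$ for large $z$. Since $R'=-S$, the positive function $z^\gamma R(z)$ is eventually non-decreasing.

However, $\gamma+1=1/a$, so the moment condition gives
$$z^\gamma R(z)\le\int_z^\infty t^\gamma S(t)\,dt\to0 .$$
This is a contradiction.

For sharpness, take $F(y)=\tfrac12(1-y)^{-1/a}$ for $y\le0$ and $F(y)=1-\tfrac12e^{-y}$ for $y\ge0$. All absolute moments of order below $1/a$ are finite, and $1/a>1$. By (6), $J'(x)=S(z)/(1+z)>0$. Together with Lemma 1 ii), this makes $G$ strictly increasing on $\mathbb R$. Hence (1) always holds. ∎

**Proof of Proposition 2.** Let $w^k_n$ be the continuation values in treatment $k$, and put $x=-w^2_0$ and $x'=-w^1_0$, so that $0<x<x'$. Since $q_0^K=F(0)$, the hypothesis says that $w^1_1\ge0\ge w^2_n$.

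The first inequality gives $\delta J(x')\le A$. The second, with Lemma 1 iii) and (3), gives $w^2_1\le-(n-1)A$. Thus $\delta J(x)\ge nA$. Because $\hat\beta xS(\hat\beta x)\le\int_0^{\hat\beta x}S$, we have
$$\hat\beta J(x)\le\int_0^{\hat\beta x}S<\int_0^{\hat\beta x'}S\le J(x').$$
Hence $\hat\beta n<1$.

For existence, let $\delta=1$ and $\hat\beta<1/n$. Let $y=-1$ with probability $1-\eta$, and $y=1/\eta$ with probability $\eta$. Choose $u_1<-1/\hat\beta<u_2<-n$. Then $w^1_1=\eta>0$. For small $\eta$ we have $w^2_{i+1}=1+(1-\eta)w^2_i$ for $i<n$, and $w^2_n<0$. None of the perceived cutoffs involved is at an atom. Both strict inequalities therefore persist when a normal shock with small variance is added to $y$. ∎

**Proof of Theorem 3.** If $\hat\beta=1$, then $q_1(u)$ is strictly increasing in $u$. If $\hat\beta<1$ and all moments are finite, then it is not, by Theorem 2. An increasing bijection $\varphi$ preserves this distinction. So the identified set lies in $\{\hat\beta=1\}$ or in $\{\hat\beta<1\}$, according to the value of $\hat\beta^\circ$.

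It remains to show that, when $\hat\beta^\circ=1$, every $(\delta,\beta,1)$ belongs to the identified set.

*Step 1: The data lie on one curve.* The true map $G^\circ(w)=\delta^\circ\,\mathbb E\max\{y,w\}$ is continuous and strictly increasing. It has the finite limit $g=\delta^\circ\,\mathbb Ey$ as $w\to-\infty$. Define
$$\omega(\tau)=g+\log\tau\quad(0<\tau\le1),\qquad\omega(\tau+1)=G^\circ(\omega(\tau))\quad(\tau>0).$$
Then $\omega$ is continuous and strictly increasing on $(0,\infty)$. By (3), it has a zero $\tau_0$.

Let $\Phi(\tau)=F^\circ(\beta^\circ\omega(\tau))$. This function is continuous and strictly increasing, with $\Phi(0+)=0$. The penalty $u=\omega(\tau)/\delta^\circ$ generates $q_n=\Phi(\tau+n)$.

Fix an integer $N\ge\tau_0+T$. It suffices to find a regular $F$ with all moments finite, and a continuous, strictly increasing $W$ on $(0,N]$, such that $W(0+)=-\infty$, $W(\tau_0)=0$ and
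$$F(\beta W(\tau))=\Phi(\tau)\quad(\tau\le N),\qquad G(W(\tau))=W(\tau+1)\quad(\tau\le N-1).\tag{8}$$
We can then take $\varphi(u)=W(\omega^{-1}(\delta^\circ u))/\delta$.

*Step 2: An operator.* A *candidate* is a continuous, strictly increasing $W$ on $(0,N]$ with $W(\tau_0)=0$ and $dW=d\log\Phi$ on $(0,1]$. It is determined by its restriction to $[1,N]$, and also by the measure $dW$.

Given a candidate, define $F_W$ on $(-\infty,\beta W(N)]$ by the first equation in (8). For larger $y$, let $1-F_W(y)=(1-\Phi(N))e^{\beta W(N)-y}$. Note that
$$F_W(y)=\Phi(1)\,e^{y/\beta-W(1)}\qquad\text{for }y\le\beta W(1).\tag{9}$$
Let $\widetilde W$ be the candidate with
$$\widetilde W(\tau+1)-\widetilde W(1)=\delta\int_{-\infty}^{W(\tau)}F_W(y)\,dy\qquad(0<\tau\le N-1).$$
Equivalently, $d\widetilde W(\tau+1)=\delta F_W(W(\tau))\,dW(\tau)$.

*Step 3: An invariant set.* Every candidate satisfies
$$\delta F_W(W(\tau))\le\bar b(\tau):=\Phi(\tau)/\Phi(\tau_0).$$
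For $\tau\le\tau_0$ this holds because $W(\tau)\le\beta W(\tau)$. For $\tau>\tau_0$ it holds because $\bar b(\tau)>1$.

Define a measure $\bar\mu$ on $(0,N]$ by $d\bar\mu=d\log\Phi$ on $(0,1]$ and $d\bar\mu(\tau+1)=\bar b(\tau)\,d\bar\mu(\tau)$. It has no atoms. It is finite on $[1,N]$, since $\int_0^1\Phi\,d\log\Phi=\Phi(1)$.

If $dW\le\bar\mu$, then $|W(1)|\le C$, where $C<\infty$ is the $\bar\mu$-measure of the interval between $1$ and $\tau_0$. In that case, using (9),
$$W(\tau)\ge-C+\log\frac{\Phi(\min\{\tau,1\})}{\Phi(1)},\qquad F_W(y)\ge\Phi(1)\min\{1,e^{y/\beta-C}\}.$$
Combining these bounds gives $\delta F_W(W(\tau))\ge\underline b(\tau)$ for a continuous positive function $\underline b$ that does not depend on $W$. The candidate with $dW=\bar\mu$ shows that $\underline b\le\bar b$.

Define $\underline\mu$ from $\underline b$ in the same way as $\bar\mu$ from $\bar b$. Then $\underline\mu\le\bar\mu$, and $\underline\mu$ gives positive mass to every non-degenerate interval. Let $\mathcal W$ be the set of candidates with $\underline\mu\le dW\le\bar\mu$. It is non-empty and convex, and it is compact in $C[1,N]$ by the Arzelà–Ascoli theorem. By construction, $W\mapsto\widetilde W$ maps $\mathcal W$ into itself.

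*Step 4: A fixed point.* If $W^\nu\to W$ in $\mathcal W$, then $F_{W^\nu}\to F_W$ pointwise. By (9), the lower tails are dominated by $e^{y/\beta+C}$. So $\widetilde W^\nu\to\widetilde W$ pointwise, and hence uniformly on $[1,N]$ by compactness of $\mathcal W$. Schauder's theorem gives a fixed point $W$.

Put $A=W(\tau_0+1)>0$. Then
$$W(\tau+1)=A+\delta\int_0^{W(\tau)}F_W(y)\,dy\qquad(0<\tau\le N-1).$$
Restrict $F_W$ to $(-\infty,W(N)]$, and apply Lemma 4 with $Y=W(N)$ and $w=W(N-1)$. The resulting $F$ is regular and has exponential tails on both sides. By (2), it satisfies (8). ∎
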